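# The Price of a Short Uplink in Sketch-Aggregated Federated LoRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one round of federated low-rank adaptation (LoRA) of a $d\times s$ layer, with client ranks $r_i$ and global rank $r$. In SeFoRA (Xia et al., 2026), the uploaded sketch has about $r(d+s)$ entries, however small $r_i$ is. Its authors ask whether another sketch can remove this overhead without adding work at the federator. For Lipschitz encoders, linear aggregation and a noise-stable, worst-case relative-error guarantee, we determine the trade-off for every rank profile, up to terms independent of $d$ and $s$. Each number that client $i$ saves adds $r_i/(r-r_i)$ to the dimension of the aggregate. We also consider Lipschitz encoders with general arithmetic at the federator. In a regime where $d$, $s$ and the number of clients are proportional to $r$, recovering rank-$r$ sums exactly in factored form takes $\Omega(r^{(2+2\omega)/3})$ work at the federator, whatever the clients precompute. There, almost linear work is possible if and only if the matrix multiplication exponent $\omega$ equals $2$.

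## 1 Introduction

LoRA (Hu et al., 2022) adapts a pretrained layer by training two thin matrices. In federated learning, client $i$ holds adapters $B_i\in\mathbb R^{d\times r_i}$ and $A_i\in\mathbb R^{r_i\times s}$, and the federator needs a rank-$r$ approximation of $\sum_iB_iA_i$. Averaging the factors separately gives the wrong product.

SeFoRA (Xia et al., 2026) avoids this bilinear mismatch by applying the linear sketch of Tropp et al. (2017) to each product. The federator adds the sketches and decodes once. Its error is controlled by the spectral tail of the sum. A low-rank client then has two options, and each has a cost.

**Challenge 1: Uplink.** A sketch has about $r(d+s)$ entries, while the adapters have only $r_i(d+s)$. The clients with the fewest resources bear the largest relative overhead.

**Challenge 2: Work at the federator.** A client may upload its adapters instead. The federator must then handle them individually and compute their sketch itself.

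Xia et al. close by proposing the search for a sketch that avoids both costs. We show how much any such sketch can achieve.

**Closely related work.** Clarkson and Woodruff (2009) bound the total space needed for low-rank approximation in a stream. This does not constrain how much of that space one client writes to. Chen et al. (2022) prove that, under information-theoretic security, each message carries the entropy of the whole sum. We impose no security requirement. Wang et al. (2026, Proposition 4.2) give a dimension count for federated LoRA with one linear measurement operator shared by all clients. Our encoders may be nonlinear, randomized and different for each client. Appendix A credits the techniques we use.

**Our contributions.** All guarantees below are worst-case over the adapters.

1. For Lipschitz encoders, linear aggregation and stable relative error, we find the optimal trade-off between all the uplinks and the dimension of the aggregate, up to $O(r^2)$ per client (Theorems 1 and 2). Mixing the two options above row by row is optimal. The converse holds at any positive success probability.
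2. For exact recovery of low-rank sums of integer adapters, we prove a corresponding bound in bits, with $\max(d,s)$ in place of $d+s$. It covers arbitrary encoders into a finite abelian group (Theorem 3).
3. For Lipschitz encoders and exact recovery of rank-$r$ sums, we bound the number of nonlinear operations at a federator with compact output (Theorem 4). This gives the equivalence with $\omega=2$ (Corollary 1).

## 2 Setup and Problem Formulation

Write $[N]=\{1,\dots,N\}$ and $a_+=\max(a,0)$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and logarithms are binary. All maps and sets are Borel, jointly with the randomness.

**Aggregation task.** There are $N$ clients, with $r=r_1=\max_ir_i$ and $d\ge s>r$. We absorb the aggregation weights into the adapters and rescale so that $\|B_i\|,\|A_i\|\le1$. An input is $x=(x_1,\dots,x_N)$, where $x_i=(B_i,A_i)$. Define

$$S(x)=\sum_iB_iA_i,\qquad \tau(x)=\min_{\operatorname{rank}X\le r}\|S(x)-X\|,\qquad D=d+s-2r.$$

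SeFoRA adds to $S$ an offset that the federator knows and that vanishes in the first round. We take it to be zero.

**Encoders.** A shared seed, independent of $x$, contains all the randomness. Client $i$ sends $\varphi_i(x_i)\in\mathbb R^{\ell_i}$, where $\varphi_i$ may depend on the seed. We call $\ell_i$ its *uplink*.

**Linear aggregation.** A scheme has *width* $n$ if the federator decodes from

$$\sigma(x)=\sum_iL_i\varphi_i(x_i)\in\mathbb R^n,$$

where the linear maps $L_i$ depend only on the seed. The width counts the numbers left after all processing with fixed coefficients. Adding sketches gives width about $r(d+s)$, independently of $N$. Stacking adapters gives width $(d+s)\sum_ir_i$.

> **Research question:** Can the uplinks scale with the local ranks while the width, and the nonlinear work at the federator, stay independent of $N$?

## 3 Split Sketching

The following interpolation between the two options of Xia et al. will match our lower bound.

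**Initialization.** The seed specifies independent standard Gaussian matrices $\Omega\in\mathbb R^{s\times r}$ and $\Psi\in\mathbb R^{r\times d}$. Client $i$ is assigned an integer $y_i\in[0,d+s]$.

**Client computation.** Client $i$ forms two matrices with $d+s$ rows,

$$\begin{bmatrix}B_i\\A_i^\top\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}B_i(A_i\Omega)\\A_i^\top(\Psi B_i)^\top\end{bmatrix}.$$

It sends the first $y_i$ rows of the former and the last $d+s-y_i$ rows of the latter. If $y_i>0$, it also sends $A_i\Omega$ and $\Psi B_i$.

**Federator aggregation.** The federator adds the sketch rows into one array and keeps everything else separately. It then multiplies each adapter row by the appropriate small matrix to obtain the missing sketch rows. This yields exactly $Y=S\Omega$ and $Z=\Psi S$.

## 4 Theoretical Analysis and Insights

Counting real numbers requires some regularity, because otherwise one number could hold the digits of many. We use two assumptions.

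**Assumption 1 (Lipschitz encoders).** For every seed, each $\varphi_i$ is Lipschitz.

**Assumption 2 (Stable relative error).** Each seed determines a finite $K$ and a set $\mathcal G$ of inputs such that

$$\|S(x)-S(x')\|\le K\big(\|\sigma(x)-\sigma(x')\|+\tau(x)+\tau(x')\big)\quad\text{for all }x,x'\in\mathcal G.\tag{1}$$

There is $p>0$ such that every input belongs to $\mathcal G$ with probability at least $p$.

Inequality (1) follows from the triangle inequality whenever some decoder satisfies

$$\|\mathrm{Dec}(\sigma(x)+e)-S(x)\|\le K(\tau(x)+\|e\|)\quad\text{for all }x\in\mathcal G\text{ and all }e.$$

The Lipschitz constants, $K$ and $p$ may depend arbitrarily on the dimensions. SeFoRA's sketch satisfies both assumptions, by the proof of Theorem 2 with all $y_i=0$.

### 4.1 Uplink versus width

**Theorem 1.** *Under Assumptions 1 and 2, every client has $\ell_i\ge r_iD$, and*

$$n\ \ge\ n^\star(\ell):=rD+\sum_{i:\,r_i<r}\frac{r_i}{r-r_i}\,(rD-\ell_i)_+.$$

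**Theorem 2.** *Let $\ell_i\ge r_iD$ be integers. For suitable $y_i$, split sketching has uplinks at most $\ell_i+4r^2$ and width at most $n^\star(\ell)+2r\sum_ir_i$. It satisfies Assumptions 1 and 2 for every $p<1$.*

The proofs are in Appendices B.1 and B.2. The exchange rate has a simple explanation. A client must deliver $r_iD$ numbers along an $r_i$-dimensional subspace of $\mathbb R^r$ that only it knows. A number that shares space with other clients costs $r/r_i$ of uplink, because the message format must accommodate every such subspace. A number kept apart costs one unit of uplink and one unit of width.

In particular, if $n\le c\,rD$, the clients with $\ell_i\le(1-\gamma)rD$ have total rank at most $(c-1)r/\gamma$, however large $N$ is. For a numerical example, take $d=s=1024$ and $r=16$. With 18 rows in $\Psi$, SeFoRA uploads 34,816 numbers. Every number saved below $rD=32{,}256$ adds one to the bound on the width if the client has rank 8, and three if it has rank 12.

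**Discrete coordination does not help.** Suppose the parties first exchange a bounded number of bits, and the transcript selects the maps $\varphi_i$ and $L_i$. Assume that the selected encoders are Lipschitz and that (1) holds among inputs in $\mathcal G$ with the same transcript. A seed that guesses the transcript gives a scheme in our model with a smaller positive $p$. Theorem 1 therefore also covers data-dependent sparsity patterns.

Quantization and modular arithmetic are not Lipschitz. The next result treats them without Assumptions 1 and 2.

**Theorem 3.** *Let the adapters have entries in $\{0,\dots,q-1\}$, with $q\ge2$ and no norm constraint. Let $\mathbb G$ be an abelian group of order at most $2^n$. Client $i$ applies an arbitrary seeded encoder with values in a subgroup $\mathbb G_i$ of order at most $2^{\ell_i}$. Suppose that, for every input with $\operatorname{rank}S\le r$, the federator recovers $S$ from the seed and the sum of the messages with probability at least $1-\delta$. Put $D_q=d\log q$ and $f=1+\delta rd\log(Nq)$. Then*

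$$n+f\ \ge\ rD_q+\sum_{i:\,r_i<r}\frac{r_i}{r-r_i}\,(rD_q-\ell_i-f)_+.$$

The proof is in Appendix B.3.

### 4.2 Uplink versus computation

Clients might also send precomputed products that make the federator's remaining work cheap. To study this, we drop linear aggregation and Assumption 2.

**Assumption 3 (Arithmetic federator).** For each seed, the federator runs a finite computation tree on the messages. Affine combinations with fixed coefficients and sign tests are free. Each path uses at most $M$ nonlinear operations. Each such operation is a $C^2$ function of at most two arguments on an open domain, such as a product, quotient or square root. The path ends with $P$ numbers, which a $C^2$ map $\Gamma$ on an open domain converts, free of charge, into an estimate of $S$. There is $p>0$ such that, for every input with $\operatorname{rank}S=r$, the estimate is exact with probability at least $p$.

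SeFoRA has $M=0$: the $P$ numbers are its aggregated sketches, and $\Gamma$ is its unsketching step.

**Theorem 4.** *Suppose Assumptions 1 and 3 hold, and let $0<\gamma<1$. If $N_0\ge r$ clients have $\ell_i\le(1-\gamma)rd$, and $P\le\gamma N_0d/4$, then*

$$M\ \ge\ \max\left\{\frac{\gamma N_0d}{16},\ \ \frac14\,N_0^{2/3}\Big(\frac{\gamma^2dr}{16}\Big)^{\omega/3}\right\}.$$

The first term shows that the nonlinear work grows with the number of clients that save. The second ties it to matrix multiplication. Define the federator's *work* as the number of entries it receives plus its worst-case number of operations, linear or not.

**Corollary 1.** *Let $d=s=3r$, with one client of rank $r$ and $32r$ clients of rank one, so that the input has $\Theta(r^2)$ entries. Under Assumptions 1 and 3, a federator that outputs rank-$r$ factors needs work $\Omega(r^{(2+2\omega)/3})$, whatever the uplinks. Work $O(r^{\omega+\epsilon})$ suffices for every $\epsilon>0$. Hence the optimal exponent of the work is $2$ if and only if $\omega=2$.*

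Both proofs are in Appendix B.4.

## 5 Conclusion

With Lipschitz encoders, linear aggregation and stable relative error, a shorter uplink forces a wider aggregate. Split sketching attains the optimal exchange rate. With general arithmetic and compact output, short uplinks instead force nonlinear work that grows with the number of clients.

These are worst-case bounds for one aggregation step. They do not constrain final training accuracy. They also do not apply to methods that give up the recovery guarantee, such as zero-padded averaging. Interaction with real-valued messages, a two-sided form of Theorem 3, and the exponent gap $(\omega-2)/3$ in Corollary 1 remain open.

## Appendix A: Related Work

**Real-valued messages.** Abelson (1980) bounds the number of real messages in a distributed computation by differentiating it. Wu and Verdú (2010) use regularity conditions to make analog compression rates meaningful. Inequality (1) is the usual two-point form of instance optimality (Cohen et al., 2009; Keriven and Gribonval, 2018). To our knowledge, the trade-off in Theorems 1–3 has not been established before.

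**Algebraic complexity.** The passage from nonlinear operations to tensor rank follows Strassen (1973). Cohn and Umans (2013, Theorem 3.6) obtain the exponent $(2+2\omega)/3$ for matrix multiplication with arbitrary nonzero weights on its terms. They explain it through Strassen's laser method, and we borrow that step. The new part is the reduction. Our clients can alter their terms arbitrarily within subspaces of the output, and the federator's last step is free.

## Appendix B: Proofs

We repeatedly use one property of a density point $z$ of a set $\mathcal A$. For every direction $h$, there are $z'\in\mathcal A$ and $t\downarrow0$ with $(z'-z)/t\to h$.

For subspaces $\mathcal K\subseteq\mathbb R^{D\times r}$ and $V\subseteq\mathbb R^r$, let $\mathcal K(V)$ consist of the matrices in $\mathcal K$ whose rows lie in $V$.

**Lemma 1.** *Fix $\mathcal K$ and $1\le\rho\le r$. Almost every $C\in\mathbb R^{r\times\rho}$ satisfies $\dim\mathcal K(\operatorname{col}C)\le(\rho/r)\dim\mathcal K$.*

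*Proof.* For $C$ of full column rank, this dimension is the nullity of the map $E\mapsto EC^\top\bmod\mathcal K$. The map depends linearly on $C$, so its nullity equals a constant $g_\rho$ almost everywhere. Set $g_0=0$, and note that $g_r=\dim\mathcal K$.

For $1\le\rho<r$, take generic vectors $c_1,\dots,c_{\rho+1}$. Let $V$ be spanned by the first $\rho$ of them and $V'$ by the last $\rho$. We have

$$\mathcal K(V)+\mathcal K(V')\subseteq\mathcal K(V+V'),\qquad \mathcal K(V)\cap\mathcal K(V')=\mathcal K(V\cap V').$$

Hence $2g_\rho\le g_{\rho+1}+g_{\rho-1}$. Convexity gives $g_\rho\le(\rho/r)g_r$. ∎

Let $C_1=I_r/(2\sqrt r)$. For $i\ge2$, draw $C_i$ independently and uniformly from the ball of radius $1/2$ in $\mathbb R^{r\times r_i}$. For $E=(E_i)$ with $E_i\in\mathbb R^{D\times r_i}$, put

$$T_C(E)=\sum_iE_iC_i^\top.$$

The next lemma linearizes a scheme while keeping the clients independent.

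**Lemma 2.** *Under Assumptions 1 and 2, there are a fixed seed and random linear maps $J_i:\mathbb R^{D\times r_i}\to\operatorname{im}L_i$ such that the pairs $(C_i,J_i)$ are independent and, with positive probability,*

$$\sum_iJ_iE_i=0\ \Longrightarrow\ T_C(E)=0\qquad\text{for all }E.\tag{2}$$

*Proof.* **Nearly low-rank inputs.** Draw the $E_i$ independently and uniformly from their unit balls, and call their joint law $\nu$. Split $E_i$ into its first $d-r$ rows $E_i^B$ and its last $s-r$ rows $E_i^A$. Split $T_C(E)$ into $T^B$ and $T^A$ in the same way. For $0<\varepsilon\le1/2$, define an admissible input by

$$B_i=\begin{bmatrix}C_i\\\varepsilon E_i^B\end{bmatrix},\quad A_i^\top=\begin{bmatrix}C_i\\\varepsilon E_i^A\end{bmatrix},\quad\text{so that}\quad S=\begin{bmatrix}\Lambda&\varepsilon(T^A)^\top\\\varepsilon T^B&\varepsilon^2\sum_iE_i^B(E_i^A)^\top\end{bmatrix}.$$

Here $\Lambda=\sum_iC_iC_i^\top\succeq I_r/(4r)$. Replacing the last block by $\varepsilon^2T^B\Lambda^{-1}(T^A)^\top$ gives a matrix of rank $r$. Thus $\tau\le c\varepsilon^2$, where $c$ depends only on $N$ and $r$.

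Write $x_i(C_i,\varepsilon E_i)$ for client $i$'s input, and set

$$\psi_i^\varepsilon(E_i)=\varepsilon^{-1}L_i\big[\varphi_i(x_i(C_i,\varepsilon E_i))-\varphi_i(x_i(C_i,0))\big].$$

For a fixed seed, these maps are $\kappa$-Lipschitz, with $\kappa$ independent of $C$ and $\varepsilon$. Take two of our inputs that lie in $\mathcal G$ and share $C$ and $\varepsilon$. Dividing (1) by $\varepsilon$ gives

$$\|T_C(E-E')\|\le K\Big\|\sum_i\big(\psi_i(E_i)-\psi_i(E_i')\big)\Big\|+\eta,\tag{3}$$

with $\psi_i=\psi_i^\varepsilon$ and $\eta=2Kc\varepsilon$.

For each $\varepsilon$, the quantity $\Pr_{C,E}(x\in\mathcal G)$ has mean at least $p$ over seeds. By the reverse Fatou lemma, there is one seed for which it is at least $2p/3$ along a sequence $\varepsilon\to0$. Fix this seed. For each $\varepsilon$ in the sequence, with probability at least $p/3$ over $C$, the set $\{E:x\in\mathcal G\}$ has measure at least $p/3$. Inequality (3) extends to its closure.

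**Passing to a limit.** Call $(C_i,\psi_i^\varepsilon)$ the *type* of client $i$. The $\kappa$-Lipschitz maps from the closed unit ball to $\operatorname{im}L_i$ that vanish at zero form a compact space in the uniform metric. The types are therefore independent random elements of compact metric spaces. Along a subsequence, they converge jointly in law to independent types $(C_i,\psi_i)$. The law of each $C_i$ is unchanged.

Let $\mathcal S_\eta$ be the set of tuples of types for which (3) holds throughout some compact set $\mathcal A$ with $\nu(\mathcal A)\ge p/3$. Any sequence of such sets has a subsequence that converges in Hausdorff distance. The limit has measure at least $p/3$, because each of its neighborhoods eventually contains the sets. Inequality (3) passes to the limit when the types and $\eta$ converge.

It follows that each $\mathcal S_\eta$ is closed and that $\mathcal S_0=\bigcap_{\eta>0}\mathcal S_\eta$. By the portmanteau theorem, the limiting tuple lies in $\mathcal S_\eta$ with probability at least $p/3$ for every $\eta>0$. These sets are nested, so the same holds for $\mathcal S_0$.

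**Differentiating.** Draw $E^0\sim\nu$ independently of the types. Let $J_i$ be the derivative of $\psi_i$ at $E_i^0$, which exists almost surely by Rademacher's theorem. The pairs $(C_i,J_i)$ are independent. With probability at least $p^2/9$, the tuple lies in $\mathcal S_0$ and $E^0$ is a density point of a corresponding set $\mathcal A$. Approaching $E^0$ within $\mathcal A$ in any direction $E$ then gives $\|T_C(E)\|\le K\|\sum_iJ_iE_i\|$. This implies (2). ∎

The border rank $\underline R(T)$ of a bilinear map is the least $m$ such that $T$ is a limit of maps of tensor rank at most $m$. We take it over $\mathbb C$. The exponent $\omega$ is the same over $\mathbb R$ and $\mathbb C$.

**Lemma 3** (Strassen, 1987, Proposition 7.3; Bürgisser et al., 1997, Proposition 15.32). *Let $T_1,\dots,T_h$ be bilinear maps from $\mathbb R^u\times\mathbb R^v$ to a common space, each injective as a linear map on $\mathbb R^u\otimes\mathbb R^v$. Then $T((\beta_i),(\alpha_i))=\sum_iT_i(\beta_i,\alpha_i)$ satisfies*

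$$\underline R(T)^3\ge\tfrac34h^2(uv)^\omega.$$

We recall the argument. The product of $T$ with its two cyclic shifts has the block pattern of $h\times h$ matrix multiplication. Each block restricts to multiplication of $uv\times uv$ matrices. Strassen's monomial degeneration retains at least $3h^2/4$ blocks as a direct sum. The asymptotic sum inequality of Schönhage (1981) then gives the bound.

### B.1 Proof of Theorem 1

Take the pairs from Lemma 2. For $i\ge2$, define the subspace

$$\mathcal K_i=\Big\{\sum_{j<i}E_jC_j^\top\ :\ \sum_{j<i}J_jE_j\in\operatorname{im}L_i\Big\}.$$

It is independent of $C_i$. We may therefore fix an outcome in which (2) holds, every $C_i$ has full column rank, and the conclusion of Lemma 1 holds for every pair $(\mathcal K_i,C_i)$.

By (2), each $J_i$ is injective, so $\ell_i\ge r_iD$. Put

$$\mathcal W_i=\sum_{j\le i}\operatorname{im}J_j,\qquad\Delta_i=\dim\mathcal W_i-\dim\mathcal W_{i-1}\ge0,$$

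with $\mathcal W_0=0$. Then $\Delta_1=rD$ and $n\ge\sum_i\Delta_i$.

By (2) again, $F(\sum_jJ_jE_j)=T_C(E)$ defines a linear map on $\mathcal W_N$. For $i\ge2$, the space $\operatorname{im}J_i\cap\mathcal W_{i-1}$ has dimension $r_iD-\Delta_i$. The map $F$ sends it injectively into $\mathcal K_i(\operatorname{col}C_i)$. Thus

$$r_iD-\Delta_i\le\frac{r_i}{r}\dim\mathcal K_i.$$

On the other hand, $\mathcal K_i=F(\mathcal W_{i-1}\cap\operatorname{im}L_i)$ and $\mathcal W_i\subseteq\mathcal W_{i-1}+\operatorname{im}L_i$. Hence

$$\dim\mathcal K_i\le\dim(\mathcal W_{i-1}\cap\operatorname{im}L_i)\le\ell_i-\Delta_i.$$

Together these give $(r-r_i)\Delta_i\ge r_i(rD-\ell_i)$. Summing the resulting bounds on $\Delta_i$ proves the theorem. ∎

### B.2 Proof of Theorem 2

Choose $y_i=\lfloor(rD-\ell_i)_+/(r-r_i)\rfloor\le D$ if $r_i<r$, and $y_i=0$ otherwise. A client of rank $r$ sends $rD+2r^2\le\ell_i+2r^2$ numbers. Any other client sends at most

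$$rD+2r^2-(r-r_i)y_i+2rr_i\le\ell_i+2r^2+(r-r_i)+2rr_i\le\ell_i+4r^2.$$

The width is at most

$$rD+2r^2+\sum_{i:\,r_i<r}(r_iy_i+2rr_i)\le n^\star(\ell)+2r\sum_ir_i.$$

The encoders are polynomials on a bounded domain, so Assumption 1 holds.

For Assumption 2, choose $\theta>0$ such that an $r\times r$ standard Gaussian matrix has smallest singular value at least $\theta$ with probability at least $(1+p)/2$. For each $x$, select measurably a best rank-$r$ approximation $U\Sigma V^\top$ of $S(x)$, where $U$ and $V$ have $r$ orthonormal columns. Put $x$ in $\mathcal G$ if both $\Psi U$ and $V^\top\Omega$ have smallest singular value at least $\theta$. This has probability at least $p$.

For $x,x'\in\mathcal G$, let

$$X=U\Sigma V^\top-U'\Sigma'V'^\top,\qquad\Pi=U(\Psi U)^{-1}\Psi,\qquad\Pi'=\Omega(V'^\top\Omega)^{-1}V'^\top.$$

Since $(I-\Pi)X(I-\Pi')=0$, we have $X=\Pi X+(I-\Pi)X\Pi'$. Therefore

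$$\|X\|\le\theta^{-1}(1+\|\Psi\|/\theta)\big(\|\Psi X\|+\|X\Omega\|\big).$$

The matrix $X$ is within $\tau(x)+\tau(x')$ of $S(x)-S(x')$. This proves (1) with $(Y,Z)$ in place of $\sigma$. Finally, $(Y,Z)$ is a polynomial function of the bounded vector $\sigma$, and hence a Lipschitz function of it. ∎

### B.3 Proof of Theorem 3

Let the $B_i$ be independent and uniform. Let $A_i$ consist of the standard basis rows indexed by a set $I_i\subseteq[r]$ of size $r_i$. We choose these sets in order, starting with $I_1=[r]$. Only the first $r$ columns of the sum can be nonzero.

Let $\sigma_i$ and $S_i$ be the sums of the first $i$ messages and the first $i$ updates. All entropies are conditional on the seed. Apply the decoder with the later clients holding zero. Since $S_i$ takes at most $(Nq)^{rd}$ values, Fano's inequality gives $H(S_i\mid\sigma_i)\le f$.

Set $\Phi_i=H(\sigma_i,S_i)$ and $\Delta_i=\Phi_i-\Phi_{i-1}$. Then $\Phi_1\ge rD_q$ and $\Phi_N\le n+f$. Conditioning on $B_i$ shows that $\Delta_i\ge0$.

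Fix $i\ge2$. Write $X=S_{i-1}$, let $\bar\sigma$ be the coset of $\sigma_{i-1}$ modulo $\mathbb G_i$, and put $e=H(X\mid\bar\sigma)$. Client $i$ does not change the coset. Hence $\Phi_i\le H(\bar\sigma)+\ell_i+f$, while $\Phi_{i-1}\ge H(\bar\sigma)+e$. This gives

$$e\le\ell_i+f-\Delta_i.\tag{4}$$

Expand $e=\sum_{j\le r}H(X_j\mid\bar\sigma,X_1,\dots,X_{j-1})$ over the columns of $X$. Let $I=I_i$ index the $r_i$ smallest terms. Then $H(X_I\mid\bar\sigma,X_{I^c})\le(r_i/r)e$. The chain rule also gives

$$\begin{aligned}\Phi_i&=H(\bar\sigma,X_{I^c})+H(X_I+B_i\mid\bar\sigma,X_{I^c})+H(\sigma_i\mid\bar\sigma,S_i),\\ \Phi_{i-1}&=H(\bar\sigma,X_{I^c})+H(X_I\mid\bar\sigma,X_{I^c})+H(\sigma_{i-1}\mid\bar\sigma,X).\end{aligned}$$

In the first line, the second term is at least $H(B_i)=r_iD_q$. The third is at least $H(\sigma_i\mid\bar\sigma,X,B_i)=H(\sigma_{i-1}\mid\bar\sigma,X)$. Thus $\Delta_i\ge r_iD_q-(r_i/r)e$.

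Combining this with (4) yields $(r-r_i)\Delta_i\ge r_i(rD_q-\ell_i-f)$. Summing the resulting bounds on $\Delta_i$ completes the proof. ∎

### B.4 Proofs of Theorem 4 and Corollary 1

Renumber the $N_0$ clients as $1,\dots,N_0$. Give client $i$ the first column $b_i\in\mathbb R^d$ of $B_i$ and the first row $(a_i^\top,0)$ of $A_i$, where $a_i\in\mathbb R^r$. Both vectors range over open unit balls. All other entries, and all other clients' adapters, are zero. Write $x_i=(b_i,a_i)$. Almost every such input has $\operatorname{rank}S=r$.

By Fubini's theorem, one seed and one path of the tree give the exact answer on a set $\mathcal A$ of positive measure. Let $m(x)$ be the concatenated messages, and let $\Theta(m)$ be the $P$ numbers computed along this path. Let $F$ be the first $r$ columns of $\Gamma\circ\Theta$. It is $C^2$ near $m(\mathcal A)$, and

$$F(m(x))=\sum_ib_ia_i^\top\qquad(x\in\mathcal A).$$

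**Step 1: The second derivative of the federator.** Let $U_i(x_i)$ and $V_i(x_i)$ be the derivatives of $m$ with respect to $b_i$ and $a_i$. They take values in the coordinate block $\mathcal E_i$ of client $i$, which has dimension $\ell_i$. By the theorems of Rademacher and Lebesgue, almost every $x\in\mathcal A$ is a density point at which $m$ is differentiable. At such points,

$$F'(m(x))\,U_i(x_i)\beta=\beta a_i^\top\qquad(\beta\in\mathbb R^d).\tag{5}$$

By Lusin's theorem, shrink $\mathcal A$ to a compact set of such points, of positive measure, on which every $U_i$ is continuous. By Fubini's theorem and the density theorem, choose $x\in\mathcal A$ such that each $x_j$ is a density point of the slice of $\mathcal A$ with the other clients fixed.

Given $j$ and $\alpha\in\mathbb R^r$, take $x'\in\mathcal A$ differing from $x$ only at client $j$, with $(x_j'-x_j)/t\to(0,\alpha)$ as $t\downarrow0$. Subtracting the two instances of (5) gives

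$$\frac{F'(m(x'))-F'(m(x))}{t}\,U_i(x_i')\beta+F'(m(x))\,\frac{U_i(x_i')-U_i(x_i)}{t}\,\beta=\beta\,\frac{(a_i'-a_i)^\top}{t}.$$

From now on, derivatives are evaluated at the chosen point. The first term tends to $F''[U_i\beta,V_j\alpha]$. If $i\ne j$, the other two terms vanish, so this limit is zero. If $i=j$, the second term lies in $\mathcal K_i:=F'\mathcal E_i$. Consequently,

$$T_i(\beta,\alpha):=F''[U_i\beta,V_i\alpha]\in\beta\alpha^\top+\mathcal K_i,\qquad\dim\mathcal K_i\le\ell_i,\tag{6}$$

and

$$F''\Big[\sum_iU_i\beta_i,\sum_jV_j\alpha_j\Big]=\sum_iT_i(\beta_i,\alpha_i).\tag{7}$$

**Step 2: An upper bound on border rank.** Each nonlinear operation defines a bilinear form, namely its Hessian applied to the first derivatives of its arguments. This form has rank at most two. By induction along the path, the second derivative of every computed number is a linear combination of these at most $M$ forms. Thus $\Theta''$ has tensor rank at most $2M$.

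The chain rule, restricted to the first $r$ columns, reads

$$F''[u,v]=\Gamma'\Theta''[u,v]+\Gamma''[\Theta'u,\Theta'v].$$

Let $\mathcal N=\{(\beta_i):\Theta'\sum_iU_i\beta_i=0\}$, which has codimension at most $P$. On $\mathcal N$ the last term vanishes. The restriction of (7) to $\mathcal N$ therefore has tensor rank at most $2M$.

This restriction couples the clients, and we separate them by a limit. Let $\mathcal N_i$ consist of the $i$-th blocks of those vectors in $\mathcal N$ whose earlier blocks vanish. Then $\sum_i\dim\mathcal N_i=\dim\mathcal N\ge N_0d-P$. Choose linear maps $\lambda_i:\mathcal N_i\to\mathcal N$ such that $\lambda_i\beta$ has $i$-th block $\beta$ and zero earlier blocks.

In (7), substitute $\sum_it^{-i}\lambda_i\beta_i$ for the first tuple and $(t^j\alpha_j)$ for the second. We obtain

$$\sum_{i\le j}t^{j-i}\,T_j\big((\lambda_i\beta_i)_j,\alpha_j\big)\ \longrightarrow\ \sum_iT_i(\beta_i,\alpha_i)\qquad(t\to0).$$

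The limit, with independent arguments $\beta_i\in\mathcal N_i$, has border rank at most $2M$.

**Step 3: Large outer products survive.** Since $P\le\gamma N_0d/4$, there are $h\ge N_0/2$ clients with $\dim\mathcal N_i\ge(1-\gamma/2)d$. Fix one of them. Reducing (6) modulo $\mathcal K_i$ shows that $T_i$, as a linear map on $\mathcal N_i\otimes\mathbb R^r$, has rank at least

$$r\dim\mathcal N_i-\ell_i\ge\gamma rd/2.$$

Take a basis $e_1,e_2,\dots$ of $\mathcal N_i$. Let $k_j$ be the rank of the map

$$\alpha\mapsto T_i(e_j,\alpha)\ \bmod\ \sum_{l<j}T_i(e_l,\mathbb R^r).\tag{8}$$

There are at most $d$ indices, each $k_j$ is at most $r$, and $\sum_jk_j\ge\gamma rd/2$. So we can select $u=\lceil\gamma d/4\rceil$ indices with $k_j\ge v:=\lceil\gamma r/4\rceil$. A generic $v$-dimensional subspace $\mathcal V\subseteq\mathbb R^r$ meets the kernels of the selected maps (8) only in zero.

Let $\mathcal U$ be spanned by the selected $e_j$. Then $T_i$ is injective on $\mathcal U\otimes\mathcal V$. Indeed, in a relation $\sum_jT_i(e_j,\alpha_j)=0$ with $\alpha_j\in\mathcal V$, the last nonzero $\alpha_j$ would lie in the kernel of (8).

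**Step 4: A lower bound on border rank.** Restrict the map from Step 2 to these $h$ clients and their subspaces. The resulting map $T$ makes $\beta\mapsto T(\beta,\cdot)$ injective, so

$$2M\ge hu\ge\gamma N_0d/8.$$

Lemma 3 also gives

$$(2M)^3\ge\frac34\Big(\frac{N_0}{2}\Big)^2\Big(\frac{\gamma^2dr}{16}\Big)^\omega.$$

These two inequalities prove Theorem 4. ∎

**Proof of Corollary 1.** If $16r$ of the rank-one clients send more than $rd/2$ numbers each, the federator receives $\Omega(r^3)$ entries. This suffices because $\omega\le3$. Otherwise, Theorem 4 applies with $N_0=16r$, $\gamma=1/2$ and $P=2rd$, where $\Gamma$ multiplies the two output factors. It gives $M=\Omega(r^{(2+2\omega)/3})$.

For the upper bound, the clients send their adapters. The federator stacks them into $B$ and $A$, computes $Y=B(A\Omega)$ and $Z=(\Psi B)A$, and returns the factors $Y$ and $(\Psi Y)^{-1}Z$. If $S$ has rank $r$, their product equals $S$ almost surely. This takes a constant number of matrix products and one inversion, all of size $O(r)$. The cost is $O(r^{\omega+\epsilon})$ operations (Bürgisser et al., 1997, Chapter 16). ∎
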